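# A Smoothed Analysis of the Spectral Gap in Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for entropic optimal transport slow down when the Markov chain defined by the transport plan has a small spectral gap. In the worst case this gap is exponentially small in the inverse temperature. We show that noise in a single marginal removes this behavior. For every $n\times n$ cost matrix, temperature and pair of marginals, a random perturbation of the row marginal of $L_1$ size $O(\sigma)$ makes the inverse gap $O(n^2\log n/\sigma)$ with probability $0.99$. The bound does not involve the temperature, and it is optimal up to a constant factor. A polynomial bound also holds at all temperatures simultaneously. On perturbed instances, Sinkhorn iteration therefore converges linearly at a temperature-independent rate, and annealed Sinkhorn iteration solves the unregularized problem to error $\varepsilon$ in $\widetilde O(n^3\sigma^{-1}\log(1/\varepsilon))$ iterations. The region of quadratic convergence of truncated Newton steps also keeps an inverse-polynomial radius as the temperature tends to zero.

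## 1 Introduction

Entropic regularization reduces optimal transport (OT) to matrix scaling, which can be solved by simple parallel iterations (Cuturi, 2013). Accurate solutions require a low temperature $\gamma^{-1}$, where the scaling problem may be very badly conditioned. Its conditioning is measured by the spectral gap $1-\lambda_2$ of a Markov chain that moves mass from rows to columns and back along the plan.

This gap is central to the truncated Newton method of Kemertas et al. (2025). Their bound on the cost of a Newton direction contains $(1-\lambda_2)^{-1/2}$, and the constant in their quadratic convergence estimate contains the norm of an inverse discounted Hessian. They observe that the gap decreases during annealing, and that it collapses especially quickly on one family of images, whose marginals split into groups that barely communicate. Separately, their algorithm smooths the marginals for numerical stability, spending most of its budget on the rows.

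These observations suggest a question. *Does a little noise in the row marginal keep the gap open, whatever the cost and however low the temperature?* Mixing with the uniform distribution, which is the usual form of smoothing, does not. Uniform marginals are unchanged by it, and with cost $C_{ij}=\mathbb 1[i\ne j]$ they give $1-\lambda_2\le 2ne^{-\gamma}$.

We answer the question in four steps: **(i)** we prove a temperature-independent bound on the gap under random perturbation of one marginal, **(ii)** we give a matching lower bound, **(iii)** we control the gap along the entire annealing path, and **(iv)** we derive smoothed guarantees for Sinkhorn iteration, temperature annealing and truncated Newton steps.

## 2 Background and Related Work

**Notation and Definitions.** Let $n\ge2$ and let $\Delta_n$ be the probability simplex in $\mathbb R^n$. We write $\mathbf D(x)$ for the diagonal matrix with diagonal $x$, $\mathbf 1_I$ for the indicator vector of $I$, $x(I)=\sum_{i\in I}x_i$, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. Logarithms are natural. The notation $\widetilde O$ hides factors polylogarithmic in its argument.

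### 2.1 Entropic Transport and Its Hessian

Fix $C\in[0,1]^{n\times n}$, $\gamma\ge0$ and a positive column marginal $c\in\Delta_n$. A row potential $u\in\mathbb R^n$ defines

$$
\pi_{ij}=\frac{e^{u_i-\gamma C_{ij}}}{\sum_k e^{u_k-\gamma C_{kj}}},\qquad P(u)_{ij}=c_j\pi_{ij},\qquad r(u)=P(u)\mathbf 1 .
$$

For every positive $r\in\Delta_n$ there is a solution $u^*$ of $r(u^*)=r$, unique up to an additive constant (Sinkhorn, 1967). The entropic plan is $P_\gamma=P(u^*)$, and $u^*$ minimizes

$$
g(u)=\sum_j c_j\log\sum_i e^{u_i-\gamma C_{ij}}-\langle u,r\rangle .
$$

The gradient of $g$ is $r(u)-r$. Its Hessian is

$$
F=\mathbf D(r(u))(I-P_{rc}),\qquad P_{rc}=\mathbf D(r(u))^{-1}P\,\mathbf D(c)^{-1}P^\top .
$$

The matrix $P_{rc}$ is stochastic and reversible, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. Writing $\pi_j$ for the $j$th column of $\pi$, we have

$$
f^\top Ff=\sum_j c_j\operatorname{Var}_{\pi_j}(f)=\min_{f'\in\mathbb R^n}\sum_{ij}P_{ij}(f_i-f'_j)^2. \tag{1}
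$$

**Related Work.** For general costs, contraction in Hilbert's metric gives $1-\lambda_2\ge e^{-O(\gamma)}$ (Franklin & Lorenz, 1989). Bounds for Sinkhorn iteration that are polynomial in $\gamma$ are also polynomial in the inverse error (Altschuler et al., 2017; Dvurechensky et al., 2018). Wang (2026) proves the sharp sublinear rate when zero entries are allowed. Linear rates that deteriorate only polynomially in $\gamma$ are known under geometric assumptions on the cost and a marginal (Chizat et al., 2024).

Another line of work takes a spectral gap as a parameter. Knight (2008) identifies $\lambda_2$ as the local rate of Sinkhorn iteration. Kwok et al. (2021) analyze nearly balanced inputs with a gap. He (2026) bounds the full Sinkhorn trajectory for uniform marginals in terms of the gap at the solution. We bound the gap itself. We know of no earlier inverse-polynomial bound for perturbed marginals that is uniform over costs and temperatures.

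Our framework is the smoothed analysis of Spielman & Teng (2004), with noise described by log-Lipschitz densities as in Dadush & Huiberts (2020). Kelner & Spielman (2006) perturb right-hand sides of linear programs, and Brunsch et al. (2015) perturb the costs of network flows. Those works count pivots or augmentations. Our estimate is closer in spirit to that of Wegner (1981) for random operators, although here the operator depends on the noise through the solution of a nonlinear system.

### 2.2 Sinkhorn Iteration, Annealing and Truncated Newton Steps

A Sinkhorn iteration is $u\leftarrow u+\log r-\log r(u)$. A truncated Newton step with forcing parameter $\eta\in[0,1]$ is $u\leftarrow u+d$, where

$$
\|F(u)d+\nabla g(u)\|_1\le\eta\|\nabla g(u)\|_1. \tag{2}
$$

Annealing solves a sequence of problems with increasing $\gamma$ (Schmitzer, 2019). For $\gamma_t=2^t$, the extrapolated warm start in Algorithm 1 of Kemertas et al. (2025) is

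$$
3u^{(t-1)}-2u^{(t-2)}, \tag{3}
$$

where $u^{(t)}$ is the output of stage $t$. We start stages $0$ and $1$ at $\log r$, and keep the marginals fixed across stages.

### 2.3 Resistances and Spanning Forests

View the entries of $P$ as conductances on the complete bipartite graph of rows and columns. By (1), the largest effective resistance between two rows is

$$
R(P)=\max_{f\text{ nonconstant}}\frac{\operatorname{osc}(f)^2}{f^\top Ff}.
$$

Since $1-\lambda_2=\min_f f^\top Ff/\operatorname{Var}_{r(u)}(f)$ and a variance is at most $\operatorname{osc}(f)^2/4$,

$$
(1-\lambda_2)^{-1}\le R(P)/4. \tag{4}
$$

A *cut* $(I,J)$ consists of a nonempty proper set $I$ of rows and any set $J$ of columns. Let $\kappa_j$ be the weight of the edges at column $j$ with exactly one end in $I\cup J$. The *capacity* of the cut is $\kappa=\sum_j\kappa_j$. Equation (1) gives

$$
1/R(P)\le\mathbf 1_I^\top F\mathbf 1_I=\sum_j\kappa_j(1-\kappa_j/c_j)\le\kappa. \tag{5}
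$$

For an edge set $S$, let $w(S)=\prod_{e\in S}P_e$. Let $Z=\sum_Tw(T)$, where $T$ ranges over spanning trees. We use two forms of the matrix-tree theorem (Chaiken, 1982). First, deleting one row and the corresponding column of the graph Laplacian leaves a matrix with determinant $Z$. Second, the effective resistance between two vertices is $Z^{-1}\sum_Sw(S)$, summed over the two-component spanning forests that separate them.

## 3 Opening the Gap by Smoothing the Rows

Section 3.1 gives the noise model and the sharp bound at a fixed temperature. Section 3.2 treats all temperatures together, and Section 3.3 derives the algorithmic consequences. Section 3.4 compares random noise with a designed perturbation. Proofs are in Appendix A.

### 3.1 The Gap at a Fixed Temperature

A probability density $\phi$ on the open simplex is *$L$-log-Lipschitz* if $|\log\phi(x)-\log\phi(x')|\le L\|x-x'\|_1$. We call a random marginal *$\Lambda$-smoothed* if its law is a mixture of such densities with $\mathbb E[n+2L]\le\Lambda$. A uniformly random point of $\Delta_n$ is $n$-smoothed.

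Our main example starts from an arbitrary $\bar r\in\Delta_n$ and $\sigma\in(0,1]$. Let $\nu_i$ be independent centered Laplace variables with $\mathbb E|\nu_i|=\sigma/n$, and put

$$
x_i=|\bar r_i+\nu_i|,\qquad r=x/\|x\|_1. \tag{6}
$$

Then $\mathbb E\|r-\bar r\|_1\le2\sigma$. The density of $x$ on the positive orthant is $(n/\sigma)$-log-Lipschitz. Given $\|x\|_1=m$, the density of $r$ is therefore $(mn/\sigma)$-log-Lipschitz. Since $\mathbb Em\le2$, the marginal $r$ is $(5n/\sigma)$-smoothed.

**Theorem 3.1 (Smoothed spectral gap).** *Fix any $C$, $\gamma$ and positive $c$, and let $r$ be $\Lambda$-smoothed. For every $y\ge1$,*

$$
\Pr\big[R(P_\gamma)>y\Lambda\big]\le\frac{88\,n\,(2+\log y)}{y}. \tag{7}
$$

*In particular, under (6), with probability at least $1-\delta$,*

$$
\frac1{1-\lambda_2}=O\!\left(\frac{n^2}{\sigma\delta}\log\frac n\delta\right).
$$

A cut of small capacity forces $r(I)\approx c(J)$. This is unlikely for any fixed cut, but there are exponentially many cuts, and the noise determines which of them matter. The proof avoids a union bound by changing variables from $r$ to $u^*$. The Jacobian is proportional to $Z$, which cancels the denominator in the forest formula for resistance. Each forest can then be handled by a one-dimensional integral.

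**Theorem 3.2 (Matching lower bound).** *Let $C_{ij}=(i-j)^2/n^2$. For every large $n$ and every $\sigma\in(0,1]$, there are $\bar r$ and $c$ such that, under (6),*

$$
\liminf_{\gamma\to\infty}\Pr\left[\frac1{1-\lambda_2}\ge\frac{n^2\log n}{200\,\sigma}\right]\ge1-o(1).
$$

*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $\sigma$.*

At any fixed confidence level, the worst smoothed inverse gap is thus $\Theta(n^2\log n/\sigma)$. It is attained by quadratic transport on a line.

### 3.2 The Gap Along the Whole Annealing Path

An adaptive schedule chooses its temperatures after seeing the marginals, so Theorem 3.1 does not apply to it directly. To state a uniform bound, define the *cost of a cycle* in the bipartite graph as the absolute value of the alternating sum of $C$ around it. Let $\mathcal B$ be the set of $b\in2^{\mathbb Z}$ for which some cycle cost lies in $(b/2,b]$, and let $B=\max(1,|\mathcal B|)$.

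**Theorem 3.3 (Uniformity in the temperature).** *Fix $C$ and positive $c$, and let $r$ be $\Lambda$-smoothed. For every $y\ge1$,*

$$
\Pr\Big[\sup_{\gamma\ge0}R(P_\gamma)>4y\Lambda\Big]=O\!\left(\frac{Bn^2\log^3(y\Lambda)}{y}\right).
$$

*Every real cost matrix has $B=O(n^2\log n)$. If its entries are multiples of $1/M$, then $B\le2+\log_2(nM)$.*

Under (6), with probability $0.99$, the inverse gap therefore stays below $\widetilde O(n^5/\sigma)$ on the whole path. For $M$ polynomial in $n$, as with $L_1$ or squared Euclidean costs on a pixel grid, the bound is $\widetilde O(n^3/\sigma)$.

### 3.3 Consequences for Sinkhorn and Truncated Newton Methods

Write $\epsilon(u)=\|r(u)-r\|_1$ and $\omega(u)=\operatorname{osc}(u-u^*)$. The latter controls the relative error of every entry of the plan, because

$$
e^{-\operatorname{osc}(h)}\le P(u+h)_{ij}/P(u)_{ij}\le e^{\operatorname{osc}(h)}. \tag{8}
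$$

**Lemma 3.4 (Convergence in terms of resistance).** *Let $R=R(P_\gamma)$ and $0<\varepsilon\le1$.*

1. *Every $u$ satisfies $1-e^{-\omega(u)}\le R\,\epsilon(u)/2$.*
2. *From $u_0$, Sinkhorn iteration reaches $\omega\le\varepsilon$ in $O\big(R(\omega(u_0)+\log(R/\varepsilon))\big)$ iterations.*
3. *If $\epsilon(u)\le1/(2R)$ and $d$ satisfies (2), then $\epsilon(u+d)\le\eta\,\epsilon(u)+3R\,\epsilon(u)^2$.*
4. *The solutions at $\gamma$ and $2\gamma$ satisfy $\operatorname{osc}(u^*_{2\gamma}-2u^*_\gamma)\le4n\log(3n^2R)$.*

**Corollary 3.5 (Smoothed complexity).** *Fix $C$ and positive $c$, and draw $r$ from (6). Each of the following holds with probability at least $0.99$.*

1. *At a given $\gamma$, Sinkhorn iteration from $\log r$ reaches $\omega\le\varepsilon$ within*
$$
O\!\left(\frac{n^2\log n}{\sigma}\Big(\gamma+\log\frac n{\sigma\varepsilon}\Big)\right)\ \text{iterations}.
$$
2. *For a given $k\ge1$, annealed Sinkhorn iteration with warm start (3) reaches $\omega\le\varepsilon$ at $\gamma=2^k$ within*
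$$
\widetilde O\!\left(\frac{n^2}{\sigma}\Big(nk+\log\frac1\varepsilon\Big)\right)\ \text{iterations in total}.
$$
*The intermediate stages use a fixed marginal tolerance, specified in the proof.*
3. *Let $\bar R=\widetilde O(Bn^3/\sigma)$ be the bound from Theorem 3.3, and let $q=1+1/(48\bar R\log n)$. Start at $\gamma=1/(48\bar R)$ and $u=\log r$. Repeatedly replace $(\gamma,u)$ by $(q\gamma,qu)$ and take one truncated Newton step with $\eta=1/4$. Then $\epsilon(u)\le1/(24\bar R)$ after every step.*

The entropic bias in the transport cost is at most $\log n/\gamma$. Part 2, followed by the rounding procedure of Altschuler et al. (2017), therefore solves the perturbed unregularized instance to additive error $\varepsilon$ in $\widetilde O(n^3\sigma^{-1}\log(1/\varepsilon))$ iterations. Here $\varepsilon$ may be far smaller than the noise.

Part 3 supports the strategy in Section 3.3 of Kemertas et al. (2025). One fixed cooling ratio keeps the iterates in the region of quadratic convergence indefinitely, with no line search.

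### 3.4 Comparison with a Designed Perturbation

A solver that is free to modify both marginals can use the classical perturbation against degeneracy in transportation problems (Orden, 1956). Let $N=\lceil2n/\sigma\rceil$. An $L_1$ change of $O(\sigma)$ arranges that $Nc_j\in\mathbb Z_{>0}$ and $Nr_i\in\mathbb Z_{\ge0}+1/n$. Appendix A.5 shows that

$$
R(P_\gamma)\le4nN(1+\log n)\qquad\text{for all }C,\gamma. \tag{9}
$$

This construction limits the accuracy to the size of the rounding, so it cannot replace Theorem 3.1 when a noisy input must be solved accurately. Theorem 3.1 shows that, for each fixed cost and temperature, unstructured noise in one marginal already gives the same order of conditioning.

## 4 Conclusion

Exponential collapse of the spectral gap does not survive a small random perturbation of one marginal. The smoothed inverse gap has worst-case order $n^2\log n/\sigma$, and the same resistance bound controls Sinkhorn iteration, annealing and truncated Newton steps.

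The cost must be independent of the noise, and we do not claim that Theorem 3.3 is sharp. The complexity bounds concern these particular iterations and do not improve on the running times of specialized flow algorithms. Two natural next steps are to find the exact exponent along the whole path and to obtain better bounds for pixel grids in dimension two and higher.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

Assume first that $r$ has a single $L$-log-Lipschitz density $\phi$, and let $\Lambda=n+2L$. Densities on the simplex are taken with respect to its first $n-1$ coordinates. Note that $\phi$ is bounded.

Normalize potentials by $u_n=0$. The map $u\mapsto r(u)$ is a bijection onto the open simplex, and its Jacobian matrix is $F$ with its last row and column deleted. The matrix $F$ is a Schur complement of the bipartite Laplacian

$$
\mathcal L=\begin{pmatrix}\mathbf D(r(u))&-P\\-P^\top&\mathbf D(c)\end{pmatrix}.
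$$

The Jacobian determinant is therefore $Z/\prod_jc_j>0$.

Given $u^*$, draw a spanning tree $T$ with probability $w(T)/Z$, and let $D_j=\deg_T(j)-1$ for each column $j$. A tree has $2n-1$ edges, so $\sum_jD_j=n-1$. The pair $(u^*,T)$ has density

$$
\frac{\phi(r(u))\,w(T)}{\prod_jc_j}=\phi(r(u))\prod_jc_j^{D_j}\prod_{(i,j)\in T}\pi_{ij}. \tag{10}
$$

The first lemma lets us leave the column marginal arbitrary.

**Lemma A.1 (Column degrees).** $\ \mathbb E\sum_jD_j(D_j+1)/c_j\le9n\Lambda$.

*Proof.* Fix $j$, and write $D=D_j$ and $\mu=\Lambda c_j$. For $s\ge0$, put $\theta=sc_j$ and $c'=(c+\theta\mathbf 1_{\{j\}})/(1+\theta)$.

Replace $c$ by $c'$ in (10), keeping $u$ and $T$ fixed. The matrix $\pi$ is unchanged, and the row sums move by at most $\|c'-c\|_1\le2\theta$. The density is thus multiplied by at least

$$
e^{-2L\theta}(1+\theta)^{-(n-1)}(1+s)^D\ge e^{-\mu s}(1+s)^D.
$$

The new density also has total mass one, since the change of variables is valid for every positive column marginal. Hence

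$$
\mathbb E(1+s)^D\le e^{\mu s}\qquad(s\ge0). \tag{11}
$$

Letting $s\to0$ gives $\mathbb ED\le\mu$.

If $\mu\le1$, take $s=1/\mu$ in (11) to obtain $\mathbb E\binom D2\le(e-1)\mu^2$. Then $\mathbb ED(D+1)=2\mathbb E\binom D2+2\mathbb ED\le6\mu$.

If $\mu>1$, split according to whether $D\le3\mu$. Since $k^22^{-k}$ decreases for $k\ge3$, inequality (11) with $s=1$ gives

$$
\mathbb ED^2\le3\mu\,\mathbb ED+9\mu^28^{-\mu}\,\mathbb E2^D\le3\mu\,\mathbb ED+9\mu^2(e/8)^\mu\le3\mu\,\mathbb ED+4\mu.
$$

In both cases, $\mathbb ED(D+1)/c_j\le\Lambda(3\mathbb ED+6)$. Summing over $j$ proves the lemma. ∎

Let $\mathcal S$ be the set of two-component spanning forests in which each component contains a row. For $S\in\mathcal S$, let $(I,J)$ be the component that does not contain row $n$. With $\kappa_j$ and $\kappa$ referring to this cut, define

$$
\xi_j=\kappa_j/c_j,\qquad h_S=\Lambda\kappa+\sum_j\deg_S(j)\,\xi_j,\qquad \psi_S=\phi(r(u))\,w(S).
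$$

No column is isolated in $S$, so $h_S\ge\max_j\xi_j$.

**Lemma A.2 (Shifting one component).** *For $S\in\mathcal S$ and $0<t\le1/\Lambda$,*

$$
\int\psi_S\,\mathbb 1[\kappa\ge t]\,du\le\Big(2+4\log\frac1{\Lambda t}\Big)\int\psi_Sh_S\,du.
$$

*Proof.* By Fubini's theorem, it suffices to prove this on every line $u+\tau\mathbf 1_I$. Primes denote derivatives in $\tau$. Direct differentiation gives

$$
\xi_j'=\xi_j(1-\xi_j)\quad(j\notin J),\qquad \xi_j'=-\xi_j(1-\xi_j)\quad(j\in J).
$$

It also gives $|(\log P_{ij})'|=\xi_j$ for $(i,j)\in S$, and

$$
\|r'\|_1=2\sum_jc_j\xi_j(1-\xi_j)\le2\kappa .
$$

So $\psi_S$ is locally Lipschitz, and $|\psi_S'|\le\psi_Sh_S$ almost everywhere.

Take any edge $(i,j)\in S$. It satisfies $P_{ij}\le1-\xi_j$, and $\xi_j\to1$ at one end of the line. Hence $\psi_S\to0$ at that end, and

$$
\sup_\tau\psi_S\le\int\psi_Sh_S\,d\tau. \tag{12}
$$

The region $\{h_S\ge1/2\}$ contributes at most $2\int\psi_Sh_S\,d\tau$ to the left side of the lemma. By (12), it remains to show that

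$$
E=\{\tau:h_S<1/2,\ \kappa\ge t\}
$$

has length at most $4\log(1/(\Lambda t))$.

The set $E$ lies in $U=\{\tau:\xi_j<1/2\text{ for all }j\}$, which is an interval because each $\xi_j$ is monotone. Write $\kappa=\kappa^++\kappa^-$, where $\kappa^+$ sums over $j\notin J$ and $\kappa^-$ sums over $j\in J$. On $U$,

$$
(\kappa^+)'\ge\kappa^+/2,\qquad(\kappa^-)'\le-\kappa^-/2.
$$

Each of these functions therefore lies in $[t/2,1/(2\Lambda)]$ on a subset of $U$ of length at most $2\log(1/(\Lambda t))$. At every point of $E$, at least one of them lies in that range. ∎

*Proof of Theorem 3.1.* Adding a crossing edge $e$ to $S\in\mathcal S$ gives a spanning tree $T$. This is a bijection between pairs $(S,e)$ and pairs $(T,e)$ in which $e\in T$ and the column end $j$ of $e$ is not a leaf. Under it, $\deg_S(j)=D_j$. Consequently,

$$
\sum_{S\in\mathcal S}w(S)h_S=\sum_Tw(T)\sum_{j:D_j\ge1}(D_j+1)\Big(\Lambda+\frac{D_j}{c_j}\Big).
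$$

We have $\sum_{j:D_j\ge1}(D_j+1)\le2n$. Together with (10) and Lemma A.1, this gives

$$
\frac1{\prod_jc_j}\sum_{S\in\mathcal S}\int\psi_Sh_S\,du\le11n\Lambda.
$$

Let $K_t=Z^{-1}\sum_{S\in\mathcal S}w(S)\,\mathbb 1[\kappa(S)\ge t]$, evaluated at $u^*$. The factor $Z^{-1}$ cancels against the density of $u^*$, so Lemma A.2 yields

$$
\mathbb EK_t\le11n\Lambda\Big(2+4\log\frac1{\Lambda t}\Big).
$$

Write $R=R(P_\gamma)$. If $R\le2x$, then (5) shows that every cut has capacity at least $1/(2x)$. The forest formula for resistance then gives $R\le K_{1/(2x)}$. By Markov's inequality, for $x\ge\Lambda$,

$$
\Pr[x<R\le2x]\le\frac{11n\Lambda}{x}\Big(2+4\log\frac{2x}\Lambda\Big).
$$

Summing over $x=2^ky\Lambda$ for $k\ge0$ gives

$$
\Pr[R>y\Lambda]\le\frac{11n}{y}(4+8\log y+16\log2)\le\frac{88n(2+\log y)}y.
$$

Finally, consider a mixture and put $x=y\Lambda$. For a component with parameter $a=n+2L\le x$, we have bounded $\Pr[R>x]$ by

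$$
\min\{1,\ 88n(a/x)(2+\log(x/a))\}.
$$

Extended by $1$ for $a>x$, this is a concave nondecreasing function of $a$. Jensen's inequality proves (7). The bound on the gap follows from (4). ∎

### A.2 Proof of Theorem 3.2

Take $\bar r=(\tfrac12,0,\dots,0,\tfrac12)$. Let $c_1=c_n=\frac12-\frac\sigma8$, and give each other column mass $h=\sigma/(4(n-2))$.

Represent the rows and the columns by consecutive subintervals of $[0,1]$ whose lengths are their masses. The middle columns divide $[\frac12-\frac\sigma8,\frac12+\frac\sigma8]$ into $n-2$ cells. Let $s_k=r_1+\dots+r_k$. Strict convexity of the cost makes the monotone coupling the unique optimal plan, so $P_\gamma$ converges to it as $\gamma\to\infty$. Its $(i,j)$ entry is the length of the overlap of row $i$ and column $j$. We first study this limit.

With probability $1-o(1)$, the variables in (6) satisfy

$$
|x_1-\tfrac12|,\ |x_n-\tfrac12|\le\sigma/20,\qquad \sum_{1<i<n}x_i\in[0.9\sigma,1.1\sigma].
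$$

Condition on $x_1$, $x_n$ and this sum, with these inequalities holding. Then $r_1,r_n\ge1/5$. The interval $[s_1,s_{n-1}]$ contains all the cells and has length at most $1.1\sigma$. The middle $x_i$ were independent exponentials, so $s_2,\dots,s_{n-2}$ are the order statistics of $n-3$ independent uniform points in this interval.

For each cell $j$ containing a point, let $s_{k(j)}$ be its leftmost point, and let $a_j$ be the distance from that point to the left end of the cell. Summing over these cells, put

$$
f=\sum_ja_j^{-1}\mathbf 1_{\{1,\dots,k(j)\}},\qquad Y=\sum_ja_j^{-1}.
$$

The summand indexed by $j$ is constant on the support of every column except $j$. By (1),

$$
f^\top Ff=\sum_ja_j^{-1}(1-a_j/h)\le Y.
$$

Also $f_1-f_n=Y$, so $\operatorname{Var}_r(f)\ge r_1r_nY^2$. It follows that $(1-\lambda_2)^{-1}\ge Y/25$.

Let $Y'=\sum_j\min(h/a_j,n^{1/4})$, with $h/a_j=0$ for an empty cell. For large $n$ and $v\ge1$,

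$$
\Pr[h/a_j\ge v]\ge1-\Big(1-\frac h{1.1\sigma v}\Big)^{n-3}\ge1-e^{-1/(5v)}\ge\frac1{6v}.
$$

Integrating over $1\le v\le n^{1/4}$ gives $\mathbb EY'\ge(n-2)\log n/24$. Moving one point changes $Y'$ by at most $2n^{1/4}$, so the Efron–Stein inequality gives $\operatorname{Var}Y'\le2n^{3/2}$. Thus $Y'\ge n\log n/30$ with probability $1-o(1)$. On this event, for large $n$,

$$
\frac1{1-\lambda_2}\ge\frac{Y'}{25h}>\frac{n^2\log n}{200\sigma}.
$$

Continuity of eigenvalues and Fatou's lemma transfer this conclusion to $\gamma\to\infty$. ∎

### A.3 Proof of Theorem 3.3

We construct a finite set of temperatures that does not depend on the marginals.

**Lemma A.3 (A universal temperature grid).** *Let $0<t\le1/2$ and $\ell=\log(n/t)$. There is a set $\Gamma\subset[0,\infty)$ of size $O(Bn\ell^2)$, depending only on $C$ and $t$, with the following property. For every $\gamma\ge0$, some $\gamma'\in\Gamma$ satisfies $P_\gamma+t\ge(P_{\gamma'}+t)/2$ entrywise, for all positive marginals.*

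*Proof.* For an edge $e=(i,j)$, let $a_e\in\mathbb R^{2n}$ equal $1$ at row $i$, $-1$ at column $j$, and $0$ elsewhere. Along the path,

$$
\log P_e=\langle a_e,z\rangle-\gamma C_e,
$$

where $z$ can be chosen smooth in $\gamma$ by the implicit function theorem. Dots denote derivatives in $\gamma$.

At a given $\gamma$, choose any $\zeta\in\mathbb R^{2n}$ and put $\widetilde C_e=C_e-\langle a_e,\zeta\rangle$. The marginals are constant, so $\sum_e\dot P_ea_e=0$. This reads $\mathcal L(\dot z-\zeta)=\sum_eP_e\widetilde C_ea_e$, and hence

$$
\frac{\dot P_e}{P_e}=\sum_{e'}\theta^e_{e'}\widetilde C_{e'}-\widetilde C_e,\qquad\theta^e_{e'}=P_{e'}\,a_{e'}^\top\mathcal L^+a_e.
$$

Here $\theta^e$ is the unit electrical flow between the ends of $e$. It is acyclic and therefore a convex combination of paths. Thus $|\theta^e_{e'}|\le1$, $\theta^e_e\in[0,1]$ and $\sum_{e'}|\theta^e_{e'}|\le2n-1$. Moreover, $P_e\theta^e_{e'}=P_{e'}\theta^{e'}_e$.

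Setting $\alpha_{e'}=P_e\,|\theta^e_{e'}-\mathbb 1[e=e']|/(P_e+t)$, we obtain

$$
\frac{|\dot P_e|}{P_e+t}\le\sum_{e'}\alpha_{e'}|\widetilde C_{e'}|,\qquad\sum_{e'}\alpha_{e'}\le2n,\qquad\alpha_{e'}\le\frac{P_{e'}}t. \tag{13}
$$

We apply this with two choices of $\zeta$.

First take $\zeta=z/\gamma$, so that $\widetilde C_{e'}=\log(1/P_{e'})/\gamma$. Entries of size at least $t/n$ contribute at most $2n\ell/\gamma$ to the first sum in (13). The others contribute at most $n\ell/\gamma$, since $p\log(1/p)$ increases on $(0,t/n]$.

Next choose $\zeta$ so that $\widetilde C$ vanishes on a maximum-weight spanning tree of $P$. For an edge $e'$ outside the tree, $|\widetilde C_{e'}|$ is the cost of its fundamental cycle. The edge $e'$ is a lightest edge of that cycle, and the alternating sum has at most $n$ terms of each sign. Hence

$$
\gamma|\widetilde C_{e'}|\le n\log(1/P_{e'}).
$$

In particular, $|\widetilde C_{e'}|\in(b/2,b]$ implies $P_{e'}\le e^{-\gamma b/(2n)}$.

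Grouping edges by $b$ and combining the two estimates gives

$$
\frac{|\dot P_e|}{P_e+t}\le v(\gamma):=\sum_{b\in\mathcal B}\min\Big\{2nb,\ \frac{3n\ell}\gamma,\ \frac{n^2b}t\,e^{-\gamma b/(2n)}\Big\}.
$$

For each $b$, use the three terms on $[0,2/b]$, $[2/b,4n\ell/b]$ and $[4n\ell/b,\infty)$ respectively. This yields

$$
\int_0^\infty v\le B\big(4n+3n\ell\log(2n\ell)+2nt\big)=O(Bn\ell^2).
$$

Let $\Gamma$ consist of $0$ and the first points at which $\int_0^\gamma v$ reaches each multiple of $\log2$. Between any $\gamma$ and the preceding grid point, each $\log(P_e+t)$ changes by at most $\log2$. ∎

*Proof of Theorem 3.3.* Put $x=y\Lambda$ and $t=1/(2n^2x)$. Then $\ell=O(\log x)$, because $x\ge n$. By Theorem 3.1 and a union bound, $R(P_{\gamma'})\le x$ for all $\gamma'\in\Gamma$, except with the probability stated in the theorem.

Assume this event holds, and let $\operatorname{osc}(f)=1$. The minimizer $f'$ in (1) has its entries between $\min f$ and $\max f$. Lemma A.3 therefore gives, for every $\gamma$,

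$$
f^\top F_\gamma f\ge\tfrac12f^\top F_{\gamma'}f-\tfrac12n^2t\ge\frac1{4x}.
$$

Thus $R(P_\gamma)\le4x$.

It remains to bound $B$. We use a lemma of Goemans, published in Radzik (1998): if a sequence of positive $\{-1,0,1\}$-combinations of $p$ fixed nonnegative reals at least halves at every step, then it has length $O(p\log p)$. Choose one cycle cost from every second occupied dyadic interval and apply the lemma with $p=n^2$. This gives $B=O(n^2\log n)$.

If the costs are multiples of $1/M$, all nonzero cycle costs lie in $[1/M,n]$, which gives the other bound. ∎

### A.4 Proofs of Lemma 3.4 and Corollary 3.5

By (1) and (8),

$$
e^{-\operatorname{osc}(h)}F(u)\preceq F(u+h)\preceq e^{\operatorname{osc}(h)}F(u). \tag{14}
$$

We use this in the manner of generalized self-concordance (Bach, 2010). The sublinear phase in part 2 follows the argument of Dvurechensky et al. (2018). We also use $|\langle s,h\rangle|\le\|s\|_1\operatorname{osc}(h)/2$ whenever the entries of $s$ sum to zero.

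*Proof of Lemma 3.4.*

**Part 1.** Let $h=u-u^*$. By (14),

$$
\frac{\omega\epsilon}2\ge\langle\nabla g(u),h\rangle=\int_0^1h^\top F(u^*+sh)h\,ds\ge\frac{\omega^2}R\int_0^1e^{-s\omega}ds=\frac{\omega(1-e^{-\omega})}R.
$$

**Part 2.** Let $\omega_l$, $\epsilon_l$ and $G_l=g(u_l)-g(u^*)$ refer to iteration $l$. The Jacobian of the Sinkhorn map is the stochastic matrix $P_{rc}$, so $\omega_l$ is nonincreasing. Jensen's inequality, Pinsker's inequality and convexity give

$$
G_l-G_{l+1}\ge D_{\rm KL}(r\,|\,r(u_l))\ge\epsilon_l^2/2,\qquad G_l\le\omega_l\epsilon_l/2.
$$

Hence $G_{l+1}\le G_l-2G_l^2/\omega_0^2$, which implies $G_l\le\omega_0^2/(2l)$. After $\lceil R\omega_0\rceil$ iterations, we have $G_l\le\omega_0/(2R)$.

While $\omega_l>1$, part 1 gives $\epsilon_l\ge1/R$, so each iteration decreases $G_l$ by at least $1/(2R^2)$. This can happen at most $R\omega_0$ more times.

Once $\omega_l\le1$, part 1 gives $\omega_l\le R\epsilon_l$. It follows that

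$$
G_l\le1,\qquad G_{l+1}\le(1-1/R)G_l,\qquad\omega_l^2\le2R^2G_l.
$$

Another $\lceil R\log(2R^2/\varepsilon^2)\rceil$ iterations suffice.

**Part 3.** Part 1 gives $e^{\omega(u)}\le4/3$. By (14), $R':=R(P(u))\le4R/3$. Condition (2) implies $\|F(u)d\|_1\le2\epsilon$, so

$$
\operatorname{osc}(d)^2/R'\le d^\top F(u)d\le\operatorname{osc}(d)\,\epsilon.
$$

Therefore $\operatorname{osc}(d)\le R'\epsilon\le2/3$ and $d^\top F(u)d\le R'\epsilon^2$.

Along $u+sd$, the second derivative of $\pi_{ij}$ is

$$
\pi_{ij}\big[(d_i-\mathbb E_{\pi_j}d)^2-\operatorname{Var}_{\pi_j}(d)\big].
$$

The second derivative of the row sums thus has $L_1$ norm at most $2d^\top F(u+sd)d\le2e^{2/3}R'\epsilon^2$ for $s\in[0,1]$. Taylor's theorem gives

$$
\epsilon(u+d)\le\eta\epsilon+e^{2/3}R'\epsilon^2\le\eta\epsilon+3R\epsilon^2.
$$

**Part 4.** Write $P=P_\gamma$ and $P'=P_{2\gamma}$. Then $P'_{ij}=P_{ij}^2e^{h_i-h'_j}$, where $h=u^*_{2\gamma}-2u^*_\gamma$ and $h'\in\mathbb R^n$. Put $A=\operatorname{osc}(h)/(2n)$, and assume $A>0$.

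Sort the $2n$ entries of $h$ and $h'$ together. Between $\min h$ and $\max h$, two consecutive values differ by at least $A$. The vertices above this gap form a cut $(I,J)$.

On $I\times J^c$ we have $P_{ij}^2e^A\le1$, so $P(I\times J^c)\le n^2e^{-A/2}$. On $I^c\times J$ we have $P'_{ij}\le e^{-A}P_{ij}$, so $P'(I^c\times J)\le e^{-A}$. The two plans have the same marginals, and hence

$$
P(I^c\times J)-P(I\times J^c)=P'(I^c\times J)-P'(I\times J^c)\le e^{-A}.
$$

The capacity of this cut under $P$ is therefore at most $3n^2e^{-A/2}$. By (5), $A\le2\log(3n^2R)$. ∎

*Proof of Corollary 3.5.* Take $\Lambda=5n/\sigma$.

**Part 1.** For some column potential $v$, we have $u_i^*-\log r_i=-\log\sum_je^{v_j-\gamma C_{ij}}$. Hence $\omega(\log r)\le\gamma$. Apply Theorem 3.1 and Lemma 3.4(2).

**Part 2.** Let $R_t=R(P_{2^t})$. By Theorem 3.1, there is a deterministic $x=O(nk\Lambda\log(nk))$ with $x\ge\Lambda$ such that $\max_{t\le k}R_t\le x$ with probability at least $0.999$. Stop each intermediate stage when $\epsilon\le1/x$.

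On this event, Lemma 3.4(1) shows that each intermediate output has $\omega\le\log2$. Put $E_t=u^*_{2^{t+1}}-2u^*_{2^t}$. Then

$$
u^*_{2^t}-3u^*_{2^{t-1}}+2u^*_{2^{t-2}}=E_{t-1}-E_{t-2}.
$$

By Lemma 3.4(4), every warm start has $\omega=O(n\log x)$. Inequality (8) gives $\epsilon\le e^\omega-1$, so Lemma 3.4(2) bounds the total number of iterations by

$$
O\Big(n\log x\sum_{t\le k}R_t+R_k\log\frac1\varepsilon\Big).
$$

Integrating (7) gives $\mathbb E\min(R_t,x)=O(n\Lambda\log^2x)$. Markov's inequality, applied to $\sum_t\min(R_t,x)$ and to $\min(R_k,x)$, completes this part.

**Part 3.** Assume $\sup_\gamma R(P_\gamma)\le\bar R$. Initially, $\epsilon\le e^\gamma-1\le1/(24\bar R)$.

Scaling $(\gamma,u)$ by $s\ge1$ replaces each column $\pi_j$ by a distribution $p\propto\pi_j^s$. Its derivative is

$$
\partial_sp_i=p_i\big(\log p_i+H(p)\big)/s,
$$

where $H$ is the Shannon entropy. Thus $\|\partial_sp\|_1\le2\log n$.

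Cooling by the factor $q$ therefore raises $\epsilon$ by at most $2(q-1)\log n=1/(24\bar R)$. The resulting error is at most $1/(12\bar R)$. By Lemma 3.4(3), one step with $\eta=1/4$ at least halves it. The claim follows by induction. ∎

### A.5 Proof of (9)

Given a nonempty proper row set $I$, let $J$ consist of the columns that receive more than half their mass from $I$. Then $\kappa_j\le c_j/2$ for all $j$. The identity in (5) and the form of the marginals give

$$
\mathbf 1_I^\top F\mathbf 1_I\ge\frac\kappa2\ge\frac{|r(I)-c(J)|}2\ge\frac{\min(|I|,n-|I|)}{2nN}.
$$

Sort the entries of $f$. Let $\delta_k$ be their consecutive differences, and let $I_k$ index the $k$ smallest. Since $F$ is a graph Laplacian on the rows,

$$
f^\top Ff\ge\sum_k\delta_k^2\,\mathbf 1_{I_k}^\top F\mathbf 1_{I_k}.
$$

Finally, $\operatorname{osc}(f)=\sum_k\delta_k$, so the Cauchy–Schwarz inequality gives

$$
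R(P_\gamma)\le\sum_{k=1}^{n-1}\frac{2nN}{\min(k,n-k)}\le4nN(1+\log n).\qquad\blacksquare
$$
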